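# Scalar Linear Index Codes over Large Fields Nearly Meet the Feedback Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a unicast index coding problem with $n$ messages, no code saves more than $\tau$ transmissions, where $\tau$ is the feedback vertex number of the side-information graph. We prove that scalar linear codes over large enough fields always come within a polylogarithmic factor of this bound. There is an absolute constant $C$ such that, for $\tau\ge1$ and $f(\tau)=C(\log_2 2\tau)^C$, the minrank over every field with at least $f(\tau)$ elements is at most $n-\tau/f(\tau)$. Neither the loss nor the field size depends on $n$. In particular, over such fields, scalar linear codes for uniprior problems on generalized cycles save within a polylogarithmic factor of the best vector or non-linear code. The proof is existential, and it does not cover fields of fixed size.

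## I. Introduction

In index coding [1], a source broadcasts to receivers that already know some of the messages. A unicast problem with $n$ messages is described by its side-information graph $D$. Let $\tau$ be the least number of vertices meeting all cycles of $D$, and $\nu$ the largest number of vertex-disjoint cycles. The broadcast rate $\beta$ and the optimal scalar linear length, which is the minrank [2], satisfy
$$n-\tau\le\beta\le \mathrm{mrk}_{\mathbb F}(D)\le n-\nu. \tag{1}$$

Mareedu and Krishnan [3] studied (1) for uniprior problems on *generalized cycles*, which correspond to Eulerian directed graphs. Using a theorem of Seymour [4], they showed that the two ends of (1) coincide when the underlying graph has no minor in the Petersen family, and that they can differ otherwise. This leaves open how much of the saving $\tau$ a scalar code can realize in general.

Vector codes of unrestricted message length save $\Omega(\tau/(\log\tau\log\log\tau))$ by fractional cycle packing [5], [6]. To our knowledge, the published guarantees for scalar codes all come from integral packing and are much weaker. Reed, Robertson, Seymour and Thomas [7] proved that $\nu$ grows with $\tau$, and the polynomial directed grid theorem now makes $\nu$ at least a small power of $\tau$ [8]. Another bound loses a factor of about $\sqrt n$ [6], [9]. With two or four symbols per message, the packings of [10] save $\Omega(\tau^{1/6})$ and $\Omega(\tau^{1/4})$ respectively.

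We obtain a near-linear bound by coding across cycles that intersect. Our contributions are as follows.

- *A near-linear bound for minrank:* For $\tau\ge 1$ and every field with at least $f(\tau)=C(\log_2 2\tau)^C$ elements, a scalar linear code saves at least $\tau/f(\tau)$ transmissions (Theorem 1). By (1), this is optimal up to the polylogarithmic factor.
- *Bounds for generalized cycles:* Over such fields, the lower bound of [3] determines the optimal saving within the factor $f$, with no excluded minor (Corollary 1).
- *Thick tours:* We replace a cycle by many parallel strands that reconverge at sparse relays. Only the neighbourhoods of the relays, and short pieces near a feedback set, must be private. Strands of different cycles may cross, and the next relay cancels the interference (Propositions 3–5).

Several tools adapt earlier ideas. The passage to an Eulerian subgraph follows Chekuri, Ene and Pilipczuk [11]. Step 2 of Proposition 1 is a version of the merging bounds of [12], [13]. Lemma 3 uses an energy argument in the spirit of [14], Proposition 4 a witness count in the spirit of [15], and Proposition 5 a sweep like that of [16].

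*Notations and a few basic definitions:* Paths and cycles are directed, and $D$ has no loops. A multigraph is *balanced* if every in-degree equals the corresponding out-degree. We write $\lambda=\lceil\log_2t\rceil$, where $t$ will be the size of a feedback vertex set. A quantity is *negligible* if it is smaller than every fixed power of $1/t$ for large $t$. All implied constants are absolute.

## II. Preliminaries: Index Coding and Storage Codes

A *storage code* on a directed multigraph is a subspace of $\mathbb F^V$ on which each coordinate is a linear function of the coordinates of its in-neighbours. Let $\mathrm{sav}(D)$ be the largest dimension of such a code. This is the largest nullity of $I-A$ over matrices $A$ supported on the edges, so
$$\mathrm{sav}(D)=n-\mathrm{mrk}_{\mathbb F}(D)$$
(see [17]). By transposition, the convention for edge directions does not matter. A cycle carries a code of dimension one, and codes on vertex-disjoint subgraphs can be combined.

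We use two known results.

**Lemma 1** ([18])**.** *Let $|T|=t$. A player has a strategy with $r=O(\lambda^2)$ moves and the following property. In each move she names disjoint sets $S,S'\subseteq T$ of equal size and receives an arbitrary perfect matching between them. At the end, for every $A\subseteq T$, at least $\frac14\min(|A|,|T\setminus A|)$ matching edges join $A$ to $T\setminus A$.*

This is the cut-matching game, stated in [18] for even $t$ with constant $\frac12$. For odd $t$, play it twice, omitting a different element each time. The game is finite with perfect information, so the strategy may be taken deterministic.

**Lemma 2** ([19])**.** *Let $P$ be a doubly stochastic $t\times t$ matrix with diagonal entries at least $\frac12$. Suppose $\sum_{u\in A,v\notin A}P(u,v)\ge\Phi|A|$ whenever $|A|\le t/2$. Then all entries of $P^m$ lie in $[1/(2t),2/t]$ for every $m\ge m_0$, where $m_0=O(\Phi^{-2}\log t)$.*

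## III. Linked Graphs: An Eulerian Model and Its Walks

**Definition 1.** A set $T$ of $t$ vertices is *linked* if, for all disjoint $S,S'\subseteq T$ of equal size, every vertex set meeting all paths from $S$ to $S'$ has at least $|S|/(2\lambda)$ elements.

Until Theorem 1, $T$ is a linked feedback vertex set of $D$ and $t$ exceeds a large constant. We call the vertices of $T$ *terminals*.

### A. A small Eulerian graph

**Proposition 1.** *There are an integer $c=O(\lambda^3)$ and a balanced multigraph $G$ containing $T$ with the following properties.*

*(a) $G-T$ is acyclic, and all in-degrees lie between $1$ and $c$.*

*(b) For all disjoint $S,S'\subseteq T$ of equal size, there are edge-disjoint paths from $S$ to $S'$ with exactly one end at each vertex of $S\cup S'$.*

*(c) A set of non-terminals entered by $w$ edges has at most $9c^2w^5$ vertices. In particular, there are at most $t^6$ non-terminals.*

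*(d) Every storage code on $G$ extends to one on $D$.*

*Proof:* Play the game of Lemma 1. Since $T$ is linked, max-flow min-cut gives for each move a system of paths from $S$ to $S'$ in $D$, with one end at each vertex of $S\cup S'$ and at most $2\lambda$ paths through any vertex. Answer with the matching of their ends, and also take such a system from $S'$ to $S$.

Eight copies of all these paths form a balanced multigraph with in-degrees at most $c=32r\lambda$. At least $\min(|T\cap U|,|T\setminus U|)$ of its edges leave each vertex set $U$, which implies (b).

Now consider all balanced multigraphs that consist of copies of edges of $D$, have in-degrees at most $c$, and satisfy (b). Choose one that uses the fewest distinct edges. Call a vertex *branching* if it has two distinct in-neighbours or two distinct out-neighbours. We show that a set $U$ of non-terminals entered by $w$ edges has at most $9c^2w^5$ branching vertices. Deleting isolated vertices and suppressing the non-branching non-terminals then gives $G$. Property (d) holds because a suppressed vertex can copy its predecessor.

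*Step 1: rerouting.* Order $U$ topologically as $v_1,\dots,v_m$. Pair the incoming and outgoing edges at each vertex, which produces $w$ wires through $U$. Let $\Gamma_j\subseteq GL_w(\mathbb C)$ be the general linear group on the coordinates of the wires through $v_j$. Let $\mathcal V_j$ be the Zariski closure of $\Gamma_j\cdots\Gamma_1$, with $\mathcal V_0=\{I\}$.

These varieties are irreducible and increasing, so $\mathcal V_j\ne\mathcal V_{j-1}$ for at most $w^2$ indices. The other vertices form at most $w^2+1$ consecutive *runs*, on each of which the variety is constant.

Let $R$ be a run with variety $\mathcal V$. Replace the edges inside $R$ by any other multiset of copies of those edges that keeps every vertex balanced. We claim that (b) survives.

The variety $\mathcal V$ is invariant under $\Gamma_j$ for each $v_j\in R$. It is therefore invariant under all permutations of the wires within a connected component of $R$. A path decomposition of the new edges realizes such a permutation. Hence the new final variety contains the old one.

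By the path expansion of a determinant, a minor is not identically zero on the final variety exactly when the corresponding entering and leaving edges are joined by edge-disjoint paths in $U$. Thus the part inside $U$ of any flow in (b) can be replaced. This proves the claim.

*Step 2: counting within a run.* Form a bipartite graph with the following parts: vertices $v^+,v^-$ and an edge $v^+v^-$ for each $v\in R$; an edge $u^+v^-$ for each distinct edge $uv$ inside $R$; and a pendant edge for each edge entering or leaving $R$. Give $v^+v^-$ multiplicity $c-\deg^-(v)$, and give the inner edges their actual multiplicities.

König's theorem splits the edges into $c$ matchings $M_i$, each covering all the $v^\pm$. Each $M_i$ represents a system $L_i$ of at most $w$ vertex-disjoint paths. Any matching that covers the same vertices represents a system with the same ends.

By Step 1 and minimality, each distinct edge inside $R$ is *essential* for some $i$: every system with the ends of $L_i$ uses it. Consider vertices $v$ with two distinct outgoing edges $e_v,e'_v$ inside $R$, essential for fixed indices $i$ and $j$ respectively. Then $v^+$ lies in $M_i\triangle M_j$. It cannot lie on an alternating cycle, so it lies on one of at most $w$ alternating paths.

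Suppose two such vertices $v,v'$ share this alternating path, their path of $L_i$, and their path of $L_j$. Let $v$ be the earlier one. The alternating path is directed in the residual graph of $M_i$, and oppositely directed in that of $M_j$. In one of them, say the first, it leads from $v^+$ to $v'^+$. Returning backwards along $L_i$ gives a residual cycle through $e_v$, contradicting essentiality.

There are therefore at most $w^3$ such vertices for each pair $(i,j)$. Adding the vertices incident with boundary edges, and treating in-neighbours symmetrically, a run has at most $2(c^2w^3+w)$ branching vertices. The total in $U$ is at most $9c^2w^5$. ∎

### B. Walks spread out

Number the non-terminals of $G$ in topological order, and call this order *time*. A *chain* $G_i$ is obtained from $G$ by doubling the edges of a path system as in (b). It is balanced at non-terminals, has degrees at most $2c$, and satisfies (c). The *walk* in a chain follows uniformly random outgoing edges until it reaches a terminal.

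Let $d_i$ denote in-degree in $G_i$. For non-terminals $u,v$, put
$$\gamma_i(u,v)=\sum_{P}\ \prod_{y\in P}\frac1{d_i(y)},$$
where the sum is over the paths from $u$ to $v$ in $G_i-T$. The walk from $u$ visits $v$ with probability $d_i(v)\gamma_i(u,v)$. For $v\ne u$, the value $\gamma_i(u,v)$ is the average of $\gamma_i(u,y)$ over the edges $yv$, where terminals $y$ count as zero. These statements have reversed versions. We drop $i$ when it is clear.

**Lemma 3.** *The following hold in every chain and in its reverse.*

*(i) For $0<\vartheta\le1$ and each $u$, at most $(c/\vartheta)^{10}$ vertices $v$ have $\gamma(u,v)\ge\vartheta$.*

*(ii) The walk from $u$ visits a given non-terminal after at least $m$ steps with probability at most $\eta(m):=2c^2m^{-1/10}$.*

*Proof:* (i) Give each edge the probability that the walk from $u$ uses it. At each time after $u$, the values on the edges spanning that time sum to one. Passing a vertex replaces its incoming values by their average.

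Call a vertex *rough* if two of its incoming values differ by at least $\vartheta^2/6$. A rough vertex decreases the sum of squares by at least $\vartheta^4/72$, so there are at most $72\vartheta^{-4}$ of them.

Consider the time just after $u$ or just after a rough vertex. At most $2/\vartheta$ current values exceed $\vartheta/2$. Hence some open subinterval of $(\vartheta/2,\vartheta)$ of length $\vartheta^2/6$ contains no current value. This gap persists until the next rough vertex. The intervening vertices with values above the gap form a set entered by at most $2/\vartheta$ edges. By (c), there are at most $288c^2\vartheta^{-5}$ of them. Summing proves (i).

(ii) We may assume $\vartheta:=cm^{-1/10}\le1$. By (i), a path from $u$ with at least $m$ steps contains a vertex $y$ with $\gamma(u,y)<\vartheta$. Split the path at the last such vertex. The probability in question, for the target $v$, is at most
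$$d(v)\sum_y\gamma(u,y)q(y)\le2c\vartheta.$$
Here $q(y)$ is the probability that $y$ is the first such vertex on the backward walk from $v$. ∎

### C. Tours

Fix probability weights $\alpha_i$ on the chains. A *lap* from a terminal $u$ selects each outgoing edge of $u$ in $G_i$ with probability $\alpha_i/(4c)$, and then follows the walk in $G_i$ to a terminal. With the remaining probability, the lap is idle.

**Proposition 2.** *The weights can be chosen so that the transition matrix $P$ of laps is doubly stochastic and, for some $g_0=\lambda^{O(1)}$ with $g_0\ge c$, all entries of $P^m$ lie in $[1/(2t),2/t]$ for $m\ge g_0$.*

*Proof:* Start one walk along each edge of $G_i$ leaving $u$, and let $Q_i(u,v)$ be the expected number that end at $v$. Over all terminals $u$, each edge is traversed once in expectation. So the row and column sums of $Q_i$ are the out-degrees and in-degrees of the terminals in $G_i$.

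If $G_i$ comes from $(S,S')$, then $Q_i$ is a flow with unit supplies on $S$ and unit demands on $S'$. Path decomposition and Birkhoff's theorem give a random perfect matching between $S$ and $S'$. Its expected number of edges across any $A\subseteq T$ is at most $Q_i(A,\bar A)+Q_i(\bar A,A)$.

Answer each move of Lemma 1 with such a matching. Record the chain used, together with one chain for $(S',S)$. Let $\alpha_i$ be the expected number of times $G_i$ is recorded, divided by $2r$. Then $Q=\sum\alpha_iQ_i$ has equal row and column sums, each at most $2c$, and
$$Q(A,\bar A)\ge\min(|A|,|\bar A|)/(16r).$$
The matrix $P$ is $Q/(4c)$ plus a diagonal matrix, and Lemma 2 applies. ∎

Put $g=\lambda^2g_0$. A *tour* consists of $g$ laps from a uniform terminal, conditioned on returning to it. Proposition 2 and the product form of the path probabilities give the following facts.

- **(T1)** The law of a tour is at most $2t$ times the unconditioned law. If $g_0$ cyclically consecutive laps are omitted, the law of the remaining laps is at most $4$ times the stationary law.
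- **(T2)** A given lap starts at a given terminal with probability at most $4/t$. It uses chain $i$ and visits a given non-terminal with probability at most $4\alpha_i/t$.
- **(T3)** The reversed stationary process has the same description in the reversed chains.

## IV. Thick Tours and Their Placement

Set
$$H=20\lambda,\quad \epsilon=\frac1{3(H+1)^2},\quad k=g\lambda,\quad s=k\lambda,\quad \rho=\frac1{8cs\lambda^2}.$$
Choose further parameters in the order
$$1/\rho,\quad \ell,\quad 1/\theta,\quad \Lambda,\quad J,\quad 1/\theta',\quad 1/p, \tag{2}$$
each a sufficiently large constant integer power of the preceding one. All are $\lambda^{O(1)}$. We will try to place $h=\lfloor pt\rfloor$ tours.

Let $N_i(u)$ be the set of non-terminals $v$ with $\gamma_i(u,v)\ge\rho$ or $\gamma_i(v,u)\ge\rho$. This relation is symmetric, $u\in N_i(u)$, and $|N_i(u)|\le\kappa:=2(c/\rho)^{10}$. For a set $X$, write $N_i(X)$ for the union of $N_i(u)$ over its non-terminals.

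### A. The ideal construction

Mark each visit of a tour to a non-terminal independently with probability $1/\Lambda$. If a lap has $m>2J$ marks, its *body* runs from mark $J+1$ to mark $m-J$. Other laps have no body. The vertices visited outside the bodies form the *lead* of the tour.

The *outline* of the tour records its chains, everything outside the bodies, and the ends and number of marks of each body. Given the outline, the bodies are independent. We reveal and thicken each body by a random tree, in which every node describes a subpath.

1. **Blocks.** Pad the time axis to a power of two. A node records a dyadic interval $I$, the first and last vertices $a,b$ of the body in $I$, and the number of marks in $I$. The root has the whole axis. If the node has a mark and $|I|>1$, its children are the halves of $I$ that the body visits. Otherwise it is a *block*.

2. **Hops.** In a block, declare $a$ and $b$ to be *relays*. Look for a vertex strictly between consecutive relays $u,v$, outside $N(u)\cup N(v)$, that lies on the path with conditional probability at least $1/s$. While such a vertex exists, ask whether the first one is on the path, and make it a relay if it is. Abort after $\lambda^2$ positive answers or $s\lambda^2$ consecutive negative answers; the only child is then a *failure* leaf. Otherwise the children are the *hops*, the pieces between consecutive relays. If $a=b$, there is one trivial hop. Given the answers, the hops are independent.

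3. **Strands.** A hop has $s$ children, called *strands*, which are independent samples from its conditional law. Each strand is revealed by halving as in step 1, down to single vertices, called *strand leaves*.

A node is understood to include the lists of children of all its ancestors. Given such a list, the subtrees of its members are independent. The tree has height at most $H$ and $t^{O(1)}$ nodes, and each node has at most $s$ children.

Replacing every hop by its $j$th strand gives the $j$th *copy* of the body, which has the same law as the body. The *zone* of a lap with chain $i$ is $N_i$ of its set of relays. We call this whole law *ideal*.

The *weight* of a node is the probability that the unconditioned marked walk generates it, when started at the first vertex of the body and stopped at the prescribed number of marks. A node is *regular* if it is not a failure and has weight at least $e^{-2\lambda^3}$.

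**Lemma 4.** *The probability that an ideal tour has an irregular node is negligible.*

*Proof:* By (T1), it suffices to consider unconditioned walks and sum over $t^{O(1)}$ choices of endpoints.

A halving has $t^{O(1)}$ outcomes, and the questioning has at most $(s\lambda^2+1)^{\lambda^2+1}$. For a given chain and first vertex, there are thus at most $e^{\lambda^3}$ possible nodes. Those of small weight therefore have negligible total probability.

Each question gets a positive answer with probability at least $1/s$, so long runs of negative answers are negligible. After $\lambda^2$ positive answers, all consecutive relays have $\gamma<\rho$. The walk visits them all with probability at most $(2c\rho)^{\lambda^2}$. There are at most $(s\lambda^2)^{\lambda^2}$ such answer sequences, so their total probability is at most $4^{-\lambda^2}$. ∎

**Lemma 5.** *Let $w\ge0$ be a function on the non-terminals, which may depend on the chain. For an ideal lap, and also conditionally on any regular node, the following hold with probability at least $1-e^{-\lambda^3}$:*
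$$\sum_{\text{relays}}w\le\lambda^{12}\big(\|w\|_\infty+\eta(\Lambda)\|w\|_1\big), \tag{3}$$
$$\sum_{\text{strand leaves}}w\le s\lambda^5\big(\ell\|w\|_\infty+\eta(\ell)\|w\|_1\big). \tag{4}$$
*With the same probability, an ideal tour has at most $J^2$ lead vertices and at most $\Lambda^2$ strand leaves in each block.*

*Proof:* It suffices to obtain failure probability $e^{-\Omega(\lambda^4)}$ for the unconditioned walk. Suppose a process collects nonnegative rewards, each at most $b$, and its expected remaining reward is always at most $b$. By Markov's inequality and restarting, its total exceeds $3bm$ with probability at most $2^{-m}$.

For (4), apply this to each copy with $b=\ell\|w\|_\infty+\eta(\ell)\|w\|_1$, using Lemma 3(ii). Each vertex of a copy gives at most two strand leaves.

For (3), cut the walk into stretches of $\Lambda$ steps, and reward each stretch by its largest value of $w$. We may take $b=\|w\|_\infty+\eta(\Lambda)\|w\|_1$. Except with probability $e^{-\Omega(\lambda^4)}$, each stretch has at most $\lambda^4$ marks. There are at most $H$ blocks between consecutive marks, and at most $\lambda^2+2$ relays in a block. Each stretch thus has $O(\lambda^7)$ relays.

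The last assertion holds because $\Lambda\lambda^4$ given steps are all unmarked with probability at most $e^{-\lambda^4}$. ∎

For a node $\omega$, let $K_\vartheta(\omega)$ be the set of vertices that lie on its subpath with conditional probability at least $\vartheta$.

**Lemma 6.** *If $\omega$ is regular and $1/t\le\vartheta\le1$, then $|K_\vartheta(\omega)|\le(\lambda/\vartheta)^{O(1)}$.*

*Proof:* By Lemma 3(i), greedy selection gives $m\ge|K_\vartheta(\omega)|/(c/\vartheta)^{O(1)}$ vertices of this set with pairwise values $\gamma<\vartheta^2/(100c)$. Put $j=\lceil\vartheta m/2\rceil$.

Given $\omega$, at least $j$ of them are visited with probability at least $\vartheta/2$. For the unconditioned walk, this probability is at most
$$\binom mj(\vartheta^2/50)^{j-1}\le50\vartheta^{-2}2^{-j}.$$
Regularity forces $j\le\lambda^4$. ∎

### B. Avoiding conflicts

**Lemma 7.** *Consider a random tree of height at most $H$, with independent subtrees as above, in which some nodes are forbidden. Let $F\ge0$ be at least $1$ on forbidden nodes, and suppose that every other node satisfies*
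$$\mathbb E\sum_{\omega'\text{ child of }\omega}F(\omega')\le F(\omega)+\epsilon.$$
*If $F(\text{root})\le1/6$, there is a law on trees without forbidden nodes under which any $m\ge1$ specified nodes occur with at most $6^m$ times their original probability.*

*Proof:* Define $\phi=0$ on forbidden nodes. On the other nodes, put
$$\zeta(\omega)=\mathbb E\prod_{\omega'}\phi(\omega'),\qquad \phi(\omega)=\min\{1,(1+1/H)\zeta(\omega)\}.$$
We claim that $1-\phi\le(1+1/H)^jF$ at height $j$. This is clear for leaves and forbidden nodes. For the other nodes, induction gives
$$1-\zeta\le(1+1/H)^{j-1}(F+\epsilon).$$
If $F\ge H\epsilon$, the claim follows. If $F<H\epsilon$, then $1-\zeta\le1/(H+1)$, so $\phi=1$. In particular, $\phi(\text{root})\ge1/2$.

Now choose each list of children with density $\prod\phi(\omega')/\zeta(\omega)$ relative to its original law. No forbidden node appears. The densities telescope over the ancestors of $m$ specified nodes, giving at most $2(1+1/H)^{Hm}\le6^m$. ∎

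Draw $h$ independent outlines and treat them in order. Reject a tour if all its laps are idle, if one of its roots is irregular, or if its lead meets a lead, strand or zone already placed. Otherwise place its lead and treat its bodies in order, as follows.

Let the current body have chain $i$. Let $W$ and $Z$ be the vertices of all strands and zones already placed, including those of the current tour. Let $L$ be the union of the leads of earlier tours. Put
$$X_1=Z,\qquad X_2=N_i(W\cup Z),\qquad X_3=N_i(L).$$
A *conflict* of type 1 or 3 is a strand leaf in $X_1$ or $X_3$ respectively. A conflict of type 2 is a hop with an end in $X_2$, counted once for each such end. The three types have thresholds $\theta_1=\theta_2=\theta$ and $\theta_3=\theta'$.

For a regular node $\omega$, let $F_0(\omega)$ be the expected number of conflicts in its ideal subtree, counting those of type $j$ only at vertices of $K_{\theta_j}(\omega)$. Put $F_0=0$ on irregular nodes.

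For regular $\omega$, let $a_j(v)$ be the expected number of strand leaves at $v$ (hop ends, if $j=2$) in subtrees of regular children $\omega'$ with $v\in K_{\theta_j}(\omega')\setminus K_{\theta_j}(\omega)$. Then
$$\mathbb E\sum_{\omega'}F_0(\omega')\le F_0(\omega)+Y_\omega,\qquad Y_\omega=\sum_{j=1}^3\sum_{v\in X_j}a_j(v).$$

Call a node *bad* if it is irregular or has $Y_\omega>\epsilon$. Let $F_1(\omega)$ be the expected number of bad nodes in its ideal subtree. Forbid bad nodes and conflicts. Then $F=F_0+F_1$ satisfies the two hypotheses on $F$ in Lemma 7.

If $F(\text{root})\le1/6$, place a tree drawn from that lemma. Otherwise abandon the tour, leaving in place what it has already placed. A tour that is neither rejected nor abandoned is *completed*.

Compare this process with $h$ independent ideal tours. Applying Lemma 7 to one body after another gives, conditionally on the outlines,
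$$\Pr_{\rm placed}[m\text{ specified nodes occur}]\le6^m\Pr_{\rm ideal}[\text{they occur}]. \tag{5}$$

**Proposition 3.** *Each tour is completed with probability at least $1/2$.*

*Proof:* We bound the probability of rejection, and then the expectations of $F_1$ and $F_0$ at each root.

*Rejection.* By (T1) and Lemma 4, an entirely idle tour or an irregular root has negligible probability. By (T2) and (5), a given vertex lies in a lead, strand or zone of an earlier tour with probability $O(pgs\kappa)$. The new lead is independent of the earlier tours and has expected size $O(J^2)$. So rejection has probability $o(1)$.

*Bad nodes.* Fix a current outline with regular roots, and a regular node $\omega$ of the current body. The functions $a_j$ do not depend on what has been placed. They satisfy
$$\|a_j\|_\infty\le2s\theta_j,\qquad \|a_1\|_1\le\theta^{-O(1)},\qquad \|a_3\|_1\le\theta'^{-O(1)},\qquad \|a_2\|_1\le s\lambda^{13}.$$
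The first bound holds because only vertices outside $K_{\theta_j}(\omega)$ contribute. The next two follow from Lemma 6. For the last, apply (3) to the indicator of $K_\theta(\omega')$, conditionally on each regular child $\omega'$, and use $\eta(\Lambda)|K_\theta(\omega')|\le1$. It is important that this last bound does not depend on $\theta$.

For a lap with chain $i'$, define
$$w_1(u)=\sum_{v\in N_{i'}(u)}a_1(v),\qquad w_2(u)=\sum_{y\in N_{i'}(u)}\ \sum_{v\in N_i(y)}a_2(v),\qquad w_3(u)=\sum_{v\in N_i(u)}a_3(v).$$
These operations multiply both norms by at most $\kappa^2$.

For an earlier tour $x$, let $Y_x$ be the sum of $w_1$ over its hop ends, $w_2$ over its strand leaves, and $w_3$ over its lead. For the current tour, include only the first two sums, over its earlier laps. Then $Y_\omega\le Y:=\sum_xY_x$.

Put $\delta=\epsilon/\lambda^2$. Under the ideal law, Lemma 5 shows that, except with probability $O(ge^{-\lambda^3})$,
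$$Y_x\le \rho^{-O(1)}\big(\theta+\eta(\Lambda)\theta^{-O(1)}+\ell\theta+\eta(\ell)+J^2\theta'\big)\le\delta.$$
The last inequality follows from (2). For the current tour we use the conditional form of Lemma 5. Also, by (T2), the expectations of $Y_x$ over the earlier tours sum to at most $p\theta'^{-O(1)}\le\delta$.

By independence, $Y'=\sum_x\min(Y_x,\delta)$ satisfies $\mathbb E e^{Y'/\delta}\le e^e$. Since $Y\le t^{O(1)}$ always, we obtain
$$\mathbb E_{\rm ideal}Y^\lambda\le17\,\lambda!\,\delta^\lambda.$$
Each term in the expansion of $Y^\lambda$ involves at most $\lambda$ nodes. By (5) and Markov's inequality,
$$\Pr_{\rm placed}[Y_\omega>\epsilon]\le17(6/\lambda)^\lambda,$$
which is negligible. Together with Lemma 4, this shows that $F_1(\text{root})$ has negligible expectation.

*Conflicts at the root.* Earlier tours are independent of the current outline. By (T2), (5) and Lemma 6, they contribute at most $p\theta'^{-O(1)}$ to the expectation of $F_0(\text{root})$.

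Another lap of the current tour contributes only through strand leaves in a set of size at most $\kappa^2|K_\theta(\text{root})|$. This set is determined by the current lap and the chain of the other lap. The other lap follows or precedes the current one by at most $g/2$ laps. By (T1), we may therefore use the stationary process at the cost of a factor $4$.

In either direction, the walk takes at least $J$ steps in the other lap before reaching its body. Lemma 3(ii), (T3) and (5) bound the contribution by $\eta(J)\theta^{-O(1)}$.

Summing over the laps, the expectations of $F(\text{root})$ total $o(1)$. Markov's inequality completes the proof. ∎

### C. Interference clusters are small

Two placed blocks *meet* if their strands share a vertex. A *cluster* is a connected component of this relation.

**Proposition 4.** *Except with negligible probability, the following hold.*

*(i) In each hop with ends $u,v$, every vertex outside $N(u)\cup N(v)$ lies on fewer than $\lambda$ of its strands.*

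*(ii) Each cluster contains blocks from at most $k$ laps.*

*Proof:* By the stopping rule for the questions, the ideal expected number of violations of (i) is at most $t^{O(1)}\binom s\lambda s^{-\lambda}$. This remains negligible after multiplication by $6^\lambda$.

For (ii), first note that a path of blocks from at most $m$ laps has fewer than $2^m$ blocks. Indeed, blocks that meet have nested dyadic intervals, so one block of the path has an interval containing all the others. No other block of its lap can be on the path. Remove that block and use induction.

*A witness.* Suppose a cluster contains blocks from more than $k$ laps, and hence from more than $\lambda$ tours. The *position* of a block is the number of marks before it in its lap.

Choose one block of the cluster. Call a block *near* if some chosen block in the same lap has position within $J$ of its own. Repeat the following step $\lambda$ times.

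> Take a shortest path in the cluster from a near block to a block whose tour has no chosen block. Call the first block of the path an *anchor*. Choose the subsequent blocks in order. Stop when those chosen in this step include a new tour (type A) or 21 different laps (type B).

Each step adds at most one tour, so the next step is always possible. The blocks chosen in a step were not near at its start. The chosen blocks and anchors form a *witness* of $M\le2^{22}\lambda$ blocks.

Call two consecutive witness blocks in a lap *close* if their positions differ by at most $J$. A *group* is a maximal sequence of consecutive close blocks. Let there be $\lambda_A$ steps of type A and $\lambda_B$ of type B.

The witness involves $A\ge\lambda_A$ tours. A type A step creates at least one group of chosen blocks, a type B step creates at least 21, and no step merges earlier groups. Inserting an anchor reduces the number of groups by at most one. So there are $B\ge20\lambda_B$ groups, and
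$$20A+B\ge20\lambda. \tag{6}$$

The witness is connected by meetings and close pairs, and the meetings alone leave at most $\lambda+1$ components. It therefore has a spanning tree with at most $\lambda$ close pairs. Specify two strand leaves for each meeting in this tree. The witness is then described by at most $3M$ nodes.

*Counting witnesses.* We first work with ideal tours. There are always at most $t^{O(\lambda)}$ witnesses. By Lemma 5, we may therefore assume that all blocks have at most $\Lambda^2$ strand leaves, with an error $e^{-\Omega(\lambda^3)}$ in the expected count.

A *record* of a block lists its interval, its ends $a,b$, and its hops and strands. Its *mass* is the probability that the walk from $a$ reaches $b$ without marks and produces these hops and strands. A marked single vertex is given mass one.

Each copy has the law of the walk. Summing forwards and backwards from a vertex $v$, the records having $v$ on a strand have total mass at most
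$$Hs(2c\Lambda^2+1)\le\Lambda^3.$$

Fix the spanning tree, the partition of the blocks into tours, their lap numbers, their order, and which pairs are close. There are at most $\Lambda^M$ such choices. Each tour has $g_0$ consecutive laps without witness blocks, so (T1) applies.

By the Markov property, the probability of given records is at most the product of their masses and the following factors.

- The first block of a tour contributes $4\alpha_i/t$. Summing over the $h$ tours and over chains gives at most $4p$.
- The first block in a later lap contributes $\alpha_i\eta(J)$, because its body begins after at least $J$ steps.
- A block following a non-close block in the same lap contributes $\eta(J)$.
- A close pair contributes the probability that the walk goes from the end of one block to the start of the next with at most $J$ marks in between. This is at most one. Its sum over either endpoint is at most $2c(J+1)\Lambda$.

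Sum over the records along the spanning tree. The root contributes at most $t^6\Lambda^3$. A meeting, including the choice of its strand leaves, contributes at most $\Lambda^6$. A close pair in the tree contributes at most $J\Lambda^6$. Including the factor $6^{3M}$ from (5), the expected number of placed witnesses with given $M,A,B$ is at most
$$t^6\Lambda^{8M}J^\lambda(4p)^A\eta(J)^{B-A}.$$
By (2), $4p\le\eta(J)^{21}$. Also, $J\eta(J)^{20}=(2c^2)^{20}/J$. By (6), the bound is at most $t^6(\Lambda^{2^{26}}/J)^\lambda$. This is negligible by (2), and remains so after summing over $M,A,B$. ∎

## V. The Code and Bounds on the Optimal Length

### A. Coding on the placed tours

**Proposition 5.** *If $|\mathbb F|>k^2$, then $\mathrm{sav}(D)\ge h/4$.*

*Proof:* By Propositions 3 and 4, some outcome has at least $h/4$ completed tours and satisfies both conclusions of Proposition 4. Discard the other tours. The placement guarantees two properties.

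- **(P1)** The zone of a lap is disjoint from the strands and zones of all other laps.
- **(P2)** The lead of a tour is disjoint from the leads, strands and zones of all other tours.

Give each tour $x$ an independent symbol $z_x$. We assign a linear form in these symbols to every vertex of $G$.

*Private vertices.* For a hop with ends $u<v$, put
$$Z^+=N(u)\cap[u,v),\qquad Z^-=N(v)\cap(u,v].$$
By the averaging property of $\gamma$, each vertex of $Z^+\setminus\{u\}$ has an in-neighbour in $Z^+$. Similarly, each vertex of $Z^-\setminus\{v\}$ has an out-neighbour in $Z^-$.

Assign $z_x$ to the lead of $x$, its relays, and all its sets $Z^+$. Call these vertices *clean*. Each has an in-neighbour with the same value, except possibly the last vertex of a nontrivial hop. It remains to recover $z_x$ at these vertices.

For such a hop, let $A$ be the union of $Z^+$ and the lead of its tour. Suppose that $A$ meets $Z^-$ or has an edge into it. Then copy $z_x$ along a path in $Z^-$ to $v$. If $v$ is itself in the lead, nothing is needed.

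Otherwise each strand has a segment from $A$ to $Z^-$ whose interior is nonempty and avoids both sets. By Proposition 4(i) and Menger's theorem, these interiors contain $s/\lambda=k$ disjoint paths. Each starts at an out-neighbour of $A$ and ends at an in-neighbour of $Z^-$. Call the vertices on these paths *public*.

The open time intervals of the hops in one lap are disjoint. Together with (P1) and (P2), this shows that a public vertex is neither clean nor in any set $Z^-$. It also shows that, for a hop with public paths, $Z^-\setminus\{v\}$ is reserved for that hop.

*Public vertices.* Introduce a coefficient variable for each edge of a selected path, and an input variable for each selected path. A public vertex takes the corresponding linear combination of its predecessors on the paths. For each path that starts at the vertex, it adds the input variable times the value of a clean in-neighbour in $A$.

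Work in one cluster. For now, give each of its at most $k$ laps a separate formal symbol. For a hop $\sigma$, let $M_\sigma$ be the matrix whose $k$ rows are the linear forms at the ends of its paths. We need the column of its own lap to be outside the span of the other columns.

Assign the variables one vertex at a time, in time order. When the sweep passes the first vertex of $\sigma$, let $r_\sigma<k$ be the rank of the other columns over the field of rational functions in the unassigned variables.

The column of its own lap has the form $B\xi+b$, where $\xi$ is the vector of input variables of $\sigma$. The variables $\xi$ do not occur in $B$, in $b$, or in the other columns. The matrix $B$ is nonsingular: setting the edges of the $k$ paths to one, and the other unassigned variables to zero, makes it the identity. Hence some minor $\Phi_\sigma$ of $M_\sigma$ of order $r_\sigma+1$ is a nonzero polynomial.

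We keep all these polynomials nonzero as the sweep continues. Of those defined so far, only the ones whose hops span the current time can involve the variables of the current vertex. There are at most $k$ of them, one for each lap, and each has degree at most $k$ in those variables. Since $|\mathbb F|>k^2$, a suitable assignment exists.

At the end, $M_\sigma$ has rank at least $r_\sigma+1$, while its other columns have rank at most $r_\sigma$. A linear combination of its rows therefore equals the symbol of its own lap. Compute this combination at $v$ along an in-tree in $Z^-$.

Finally, replace the symbol of each lap by that of its tour, and give all unused vertices the value zero. Every vertex is now a linear function of its in-neighbours. Each $z_x$ appears at a terminal, so the code has dimension at least $h/4$. By Proposition 1(d), it extends to $D$. ∎

### B. All unicast problems

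We can now remove the assumption that $T$ is linked.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Put $f(\tau)=C(\log_22\tau)^C$. Let $D$ be a loopless directed graph on $n$ vertices with feedback vertex number $\tau\ge1$, and let $\mathbb F$ be a field with at least $f(\tau)$ elements. Then*
$$n-\tau\ \le\ \mathrm{mrk}_{\mathbb F}(D)\ \le\ n-\frac{\tau}{f(\tau)}.$$

*Proof:* The lower bound is standard [2]. We prove $\mathrm{sav}(D)\ge\tau/f(\tau)$ by induction on $\tau$. For $\tau$ below an absolute constant, one cycle suffices if $C$ is large.

Otherwise let $T$ be a minimum feedback vertex set, so that $t=\tau$. If $T$ is linked, apply Proposition 5. Both $k$ and $1/p$ are $\lambda^{O(1)}$, so the claim follows for large enough $C$.

If $T$ is not linked, some set $B$ with $|B|<|S|/(2\lambda)$ meets all paths from $S$ to $S'$, where $S,S'\subseteq T$ are disjoint and of equal size. Let $V_1$ be the set reachable from $S\setminus B$ in $D-B$, and let $V_2=V(D)\setminus(V_1\cup B)$. Let $\tau_1,\tau_2$ be the feedback vertex numbers of the two induced subgraphs.

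No edge goes from $V_1$ to $V_2$. Also, $V_1$ avoids $S'$ and $V_2$ avoids $S$. Hence
$$\tau-|B|\le\tau_1+\tau_2\le\tau,\qquad \tau_1,\tau_2\le\tau-|S|.$$
It follows that each $\tau_i\ge|S|-|B|>\lambda|B|$.

Relabel so that $\tau_1\le\tau_2$. Then $\tau_1\le\tau/2$, and $f(\tau)/f(\tau/2)\ge1+1/\lambda$. The field is large enough for both subgraphs, so induction gives
$$\mathrm{sav}(D)\ge\frac{\tau_1}{f(\tau_1)}+\frac{\tau_2}{f(\tau_2)}\ge\frac{(1+1/\lambda)\tau_1+\tau_2}{f(\tau)}\ge\frac{\tau}{f(\tau)}.\qquad∎$$

### C. Generalized cycles

**Corollary 1.** *Let $\mathcal I$ be a uniprior problem with $n$ messages on a generalized cycle with feedback edge number $\tau_e\ge1$. Let $l^*$ be its optimal scalar linear length over $\mathbb F_q$, and let $\beta_q(\mathcal I)$ be its broadcast rate. If $q\ge f(\tau_e)$, then*
$$\frac{\tau_e}{f(\tau_e)}\ \le\ n-l^*\ \le\ n-\beta_q(\mathcal I)\ \le\ \tau_e .$$

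*Proof:* By [3, Proposition 2], the side-information graph has feedback vertex number $\tau_e$. Its minrank is $l^*$. Apply Theorem 1 and (1). ∎

**Remark 1.** The constant $C$ given by the proof is very large. The field size is used only in the sweep of Proposition 5. We do not obtain the bound for binary scalar codes. Since the strands may intersect, we also do not obtain a near-linear lower bound on the cycle packing number $\nu$.
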